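\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setting}[definition]{Setting}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A critical angle for the deep Ritz method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uller and Zeinhofer proved that the deep Ritz method with ReLU networks of width $n$ and boundary penalty $n$ converges if the networks with exact boundary values are dense. We ask what the same scheme computes when this hypothesis fails, as it does for the Maxwell energy on a non-convex polygon. We show that it finds the true solution for every right hand side if and only if all interior angles are smaller than $300^\circ$. More generally, we give a necessary and sufficient condition for convergence on every Lipschitz polygon and polyhedron, for every depth $L\ge3$ and every penalty $n^\sigma$. In the plane we also identify the $\Gamma$-limit away from the critical angle. It is the energy restricted to a fractional Sobolev space, which for the original scheme is $H^{3/5}$.
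\end{abstract}

\noindent\textbf{Keywords:} Deep Ritz method, $\Gamma$-convergence, Boundary penalty, Maxwell equations

\tableofcontents

\section{Introduction}

The deep Ritz method of \citet{EY} minimises a variational energy over a class of neural networks and imposes the boundary condition by a penalty. \citet{MZ19} proved its convergence for a large class of energies. In dimensions two and three their scheme uses ReLU networks of depth $3$ and width $n$, together with the penalty factor $n$. The relation between width and penalty plays no role in their proof. The reason is their hypothesis (H1), which says that the networks satisfying the boundary condition exactly are dense among all admissible functions. Later, \citet{DMZ} replaced (H1) by the assumption that admissible functions can be approximated with vanishing penalty, and \citet{MZ21} gave error estimates for scalar Dirichlet problems. Here we ask what the scheme computes if networks are dense in the unconstrained energy space but (H1) is false.

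This happens for Maxwell's equations in a perfectly conducting cavity with re-entrant corners. There the admissible $H^1$ fields form a proper closed subspace of the energy space \citep[cf.][]{C91,CD00}, so continuous finite elements with exact boundary values converge to a spurious solution. \citet{Longo} pointed out that networks inherit this defect. On the other hand, smooth fields become dense once the boundary condition is replaced by a fixed penalty \citep{CD98}, so a sufficiently slowly growing penalty gives the true solution. The resulting finite element method was studied numerically by \citet{CDM}. We are not aware of an earlier result that locates the transition between the two regimes for networks.

\subsection*{Main result}

Let $\Omega\subset\R^2$ be a Lipschitz polygon with outer normal $\nu$ and let $f\in L^2(\Omega)^2$. On the ReLU networks $u_\theta\colon\R^2\to\R^2$ of depth $3$ and width at most $n$, with unrestricted weights, consider the objective function
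\[
\theta\mapsto\frac12\int_\Omega\left(|\curl u_\theta|^2+|\dv u_\theta|^2+|u_\theta|^2\right)\mathrm dx-\int_\Omega f\cdot u_\theta\dd x+n\int_{\partial\Omega}|\nu\times u_\theta|^2\dd s .
\]
Its quasi-minimisers converge to the true solution for every $f$ \emph{if and only if all interior angles of $\Omega$ are smaller than $5\pi/3$}. For depth $L\ge3$ and penalty $n^\sigma$ the critical angle is $\pi/s$, where
\begin{equation}\label{eq:s}
s=\frac{\sigma+L-1}{\sigma+2(L-1)}\in\left(\tfrac12,1\right).
\end{equation}
On polyhedra the same condition applies to the dihedral angles, and the vertices add a second condition (Theorem \ref{thm:main}). On a polygon with no angle equal to $\pi/s$, the method converges to the minimiser of the energy among the admissible fields of class $H^s$ (Theorem \ref{thm:limit}). It thus keeps the weak corner singularities and discards the strong ones.

The value of $s$ comes from a balance of two costs. Smoothing a singular field of size $r^{\alpha-1}$ at the scale $\eps$ costs a penalty $n^\sigma\eps^{2\alpha-1}$, and representing the result by a network costs an energy $n^{-2(L-1)}\eps^{2\alpha-2}$. Both can tend to zero precisely if $\alpha>s$. An inverse inequality will show that no other use of the network does better.

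\section{Notation and preliminaries}

The letters $c,C$ denote positive constants that do not depend on the width or on the weights, and $\simeq$ means equality up to such constants.

\subsection{Preliminaries on ReLU networks}

A network of \emph{depth} $L$ is a tuple of $L$ affine maps. Its \emph{realisation} is their composition, with $t\mapsto t_+=\max\{t,0\}$ applied componentwise in between. It has $L-1$ hidden layers, and its \emph{width} is the largest dimension of a hidden layer. Widths add up under sums of realisations of equal depth, and the numbers of hidden layers add up under composition. Affine changes of variables are free, and the identity $t=t_+-(-t)_+$ carries a value through additional layers.

\begin{lemma}[Pieces along a line, cf.\ \citealp{Tel}]\label{lem:pieces}
A realisation of depth $L$ and width $n$ has at most $(n+1)^{L-1}$ affine pieces on every line.
\end{lemma}
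\begin{proof}
A hidden layer divides each interval on which all previous layers are affine into at most $n+1$ parts.
\end{proof}

We need an approximation result that attains this exponent exactly and also respects supports and flat boundaries. It is proved in the appendix.

\begin{theorem}[Localised approximation]\label{thm:approx}
Let $m\in\mathbb N$ and $L\ge3$. There are $C$ and $J$ such that for every smooth function $g$ supported in $[-1,1]^m$ and every $N\ge1$ there is a realisation $v$ of depth $L$ and width at most $CN$, supported in $[-6,6]^m$, with
\[
\norm{g-v}_{W^{1,\infty}(\R^m)}\le CN^{1-L}\norm g_{C^J}.
\]
If $g$ vanishes on a given hyperplane, then $v$ can be chosen to vanish there too.
\end{theorem}

\subsection{Reminder on singularities in polyhedra}

From now on $d\in\{2,3\}$, and $\Omega\subset\R^d$ is a bounded connected open polygon or polyhedron which is locally the epigraph of a Lipschitz function. Let $\Sigma$ be the set of corners if $d=2$ and the union of the closed edges if $d=3$. The sides of a polygon are also called faces. In vector identities we regard planar fields as fields on $\R^3$ that do not depend on $x_3$. Let $X$ be the Hilbert space of fields $u\in L^2(\Omega)^d$ with
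\[
\norm u_X^2=\norm{\curl u}_{L^2}^2+\norm{\dv u}_{L^2}^2+\norm u_{L^2}^2<\infty .
\]
The tangential trace $\gamma u=\nu\times u$ is continuous from $X$ to $H^{-1/2}(\partial\Omega)$, and we put $X_0=\ker\gamma$.

\begin{definition}[Singular exponents]
A corner ($d=2$) or edge ($d=3$) with interior angle $\omega$ has the exponent $\alpha=\pi/\omega$. A vertex ($d=3$) has the exponent $\alpha=\mu+\frac12$, where $\mu>0$ and $\mu(\mu+1)$ is the first Dirichlet eigenvalue of the domain that the tangent cone cuts out of the unit sphere. The smallest exponent is denoted by $\alpha(\Omega)$. It is larger than $\frac12$.
\end{definition}

The next two lemmas are classical \citep[cf.][]{BS,PZ,MR}. We include their short proofs.

\begin{lemma}[Regular decomposition]\label{lem:decomp}
Every $u\in X_0$ can be written as $z+\nabla\phi$ with $z\in H^1_0(\Omega)^d$, $\phi\in H^1_0(\Omega)$ and $\Delta\phi\in L^2(\Omega)$.
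\end{lemma}
\begin{proof}
The zero extension of $u$ has its curl in $L^2(\R^d)$, so its Helmholtz decomposition $z_0+\nabla\phi_0$ has $z_0\in H^1(\R^d)^d$. Outside $\Omega$ we have $\nabla\phi_0=-z_0$. Hence $\phi_0$ agrees there with some $\phi_1\in H^2_{\rm loc}(\R^d)$. The functions $z=z_0+\nabla\phi_1$ and $\phi=\phi_0-\phi_1$ vanish outside $\Omega$, and $\Delta\phi=\dv u-\dv z$ in $\Omega$.
\end{proof}

\begin{lemma}[Harmonic functions in a wedge]\label{lem:wedge}
In cylindrical coordinates let $W_a=\{0<r<a,\ 0<\vartheta<\omega,\ |x_3|<a\}$, where $\omega<2\pi$. Let $\phi\in H^1(W_3)$ be harmonic and zero on the faces $\vartheta=0$ and $\vartheta=\omega$. If $0<t<\min\{1,\pi/\omega\}$, then
\[
|\partial_3^j\nabla^i\phi|\le C_{ij}\,r^{t-i}\norm\phi_{L^2(W_3)}\quad\text{in }W_{1/2}\text{ for all }i,j\ge0 .
\]
\end{lemma}
\begin{proof}
Let $\norm\phi_{L^2}=1$. By difference quotients and Caccioppoli's inequality, $\partial_3^j\phi$ is a harmonic $H^1$ function on $W_{5/2}$ that vanishes on the faces. The zero extension of its modulus is subharmonic, so it is bounded by $C_j$ on $W_2$. Fix $t<t'<\pi/\omega$ and $|a|<1$. For large $K$ the function
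\[
Kr^t\cos\big(t'(\vartheta-\omega/2)\big)+(x_3-a)^2
\]
is non-negative and superharmonic in the part $\{r<1,\ |x_3-a|<1\}$ of the wedge, and it is at least one where $r=1$ or $|x_3-a|=1$. The maximum principle, evaluated at $x_3=a$, gives $|\partial_3^j\phi|\le Cr^t$ in $W_1$. Odd reflection across the faces and interior estimates on balls of radius $cr$ give the claim.
\end{proof}

\section{$\Gamma$-convergence for the Maxwell energy of deep networks}

We first show that strong singularities cannot survive in the limit. Then we construct recovery sequences for the weak ones, and finally we combine the two results.

\begin{setting}
Fix $L\ge3$, $\sigma>0$ and $f\in L^2(\Omega)^d$, and define $s$ by \eqref{eq:s}. Let $A_n\subset H^1(\Omega)^d$ be the set of realisations $\R^d\to\R^d$ of depth $L$ and width at most $n$. Put
\begin{align*}
F_n(u)&=\tfrac12\norm u_X^2-(f,u)_{L^2}+n^\sigma\norm{\gamma u}_{L^2(\partial\Omega)}^2&&\text{for }u\in A_n,\\
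F(u)&=\tfrac12\norm u_X^2-(f,u)_{L^2}&&\text{for }u\in X_0,
\end{align*}
and let both functionals be $\infty$ elsewhere on $X$. The minimiser of $F$ is denoted by $u_f$. A sequence with $F_n(u_n)\le\inf F_n+\delta_n$ and $\delta_n\to0$ is a sequence of \emph{quasi-minimisers}.
\end{setting}

If $\dv f=0$, then $u_f$ solves the Maxwell problem
\[
\curl\curl u+u=f,\quad\dv u=0\quad\text{in }\Omega,\qquad\nu\times u=0\quad\text{on }\partial\Omega .
\]
We use sequential $\Gamma$-convergence in the weak topology of $X$ \citep[cf.][]{DM}. Thus $F_n\to G$ means that $G(u)\le\liminf F_n(u_n)$ whenever $u_n\rightharpoonup u$, and that every $u$ has a recovery sequence $u_n\rightharpoonup u$ with $F_n(u_n)\to G(u)$. The $F_n$ are equi-coercive. So if $G$ has a unique minimiser, then quasi-minimisers converge weakly to it and their energies converge to $\min G$.

\subsection{The loss of strong singularities}

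The norm of $X$ does not control the $H^1$ norm. On networks it does, because a function with few affine pieces on each line cannot be close to a harmonic function with large Hessian. Counting pieces along lines is a known way to bound the approximation of a fixed curved function from below \citep{SS,Yar}. Here we need a bound that is uniform over all harmonic functions and valid up to the boundary.

\begin{proposition}[Inverse inequality]\label{prop:inverse}
Let $u\colon\R^d\to\R$ be continuous and piecewise linear with at most $M$ affine pieces on every line. Then
\[
\norm u_{H^1(\Omega)}\le C\left(M\norm{\Delta u}_{H^{-1}(\Omega)}+\norm u_{L^2(\Omega)}\right),
\]
where $C$ depends only on $\Omega$. In particular,
\begin{equation}\label{eq:gaffney}
\norm u_{H^1(\Omega)}\le Cn^{L-1}\norm u_X\quad\text{for all }u\in A_n .
\end{equation}
\end{proposition}
\begin{proof}
Let $v\in H^1_0(\Omega)$ solve $\Delta v=\Delta u$. Then $\norm v_{H^1}\le C\norm{\Delta u}_{H^{-1}}$, and $h=u-v\in H^1(\Omega)$ is harmonic. Write $\delta=\dist(\cdot,\partial\Omega)$. By interior estimates, $\norm{\delta D^2h}_{L^2}\le C\norm{\nabla h}_{L^2}<\infty$.

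\medskip\noindent\textbf{Step 1.} Let $B$ be a ball with centre $z\in\Omega$ and radius $R=\delta(z)/8$, and put $S=\sup_{3B}|D^2h|$. Since $h$ is harmonic,
\[
\sup_{2B}|D^3h|\le CS/R\qquad\text{and}\qquad|B|S^2\le C\int_{4B}|D^2h|^2\dd x .
\]
Fix a unit vector $e$ and $\eta\in(0,1)$, and put $\tau=\eta R/M$. Let $Z$ be the set of all $x\in B$ such that $u$ is not affine on the segment $[x,x+\tau e]$. It meets each line parallel to $e$ in a set of length at most $M\tau$, so $|Z|\le C\eta|B|$. For almost every $x\in B\setminus Z$ we have $\partial_eu(x+\tau e)=\partial_eu(x)$, and Taylor's formula gives
\[
|\partial_e^2h(x)|\le\tau^{-1}|\partial_ev(x+\tau e)-\partial_ev(x)|+C\eta S .
\]
On $Z$ we use $|\partial_e^2h|\le S$. Finitely many directions $e$ determine the Hessian, and therefore
\[
R^2\int_B|D^2h|^2\dd x\le C\frac{M^2}{\eta^2}\int_{2B}|\nabla v|^2\dd x+C\eta R^2\int_{4B}|D^2h|^2\dd x .
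\]

\noindent\textbf{Step 2.} Cover $\Omega$ by such balls so that the balls $4B$ have bounded overlap. As $\delta\simeq R$ on $4B$, summation yields
\[
\norm{\delta D^2h}_{L^2}^2\le C\eta^{-2}M^2\norm{\nabla v}_{L^2}^2+C\eta\norm{\delta D^2h}_{L^2}^2 .
\]
For a small fixed $\eta$ the last term can be absorbed. Hardy's inequality in the boundary charts provides a compact set $K\subset\Omega$ with $\norm g_{L^2(\Omega)}\le C(\norm{\delta\nabla g}_{L^2(\Omega)}+\norm g_{L^2(K)})$. We apply it to $g=\partial_ih$ and use $\norm{\nabla h}_{L^2(K)}\le C\norm h_{L^2(\Omega)}$. This gives $\norm{\nabla h}_{L^2}\le C(M\norm{\nabla v}_{L^2}+\norm h_{L^2})$ and hence the first claim. The second follows from Lemma \ref{lem:pieces} and $\Delta u=\nabla\dv u-\curl\curl u$.
\end{proof}

We measure the strength of a singularity by the classical device of dual singular functions \citep[cf.][]{Gri,MR}. What matters for us is the precise interpolation estimate.

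\begin{proposition}[Singular coefficients]\label{prop:coeff}
For every corner, edge or vertex with exponent $\alpha<1$ there is a functional $\ell\in X'$ that does not vanish identically on $X_0$ and satisfies
\begin{equation}\label{eq:coeff}
|\ell(u)|\le C\norm{\gamma u}_{L^2(\partial\Omega)}^{2-2\alpha}\norm u_{H^1(\Omega)}^{2\alpha-1}\quad\text{for all }u\in H^1(\Omega)^d .
\end{equation}
\end{proposition}
\begin{proof}
Put the origin at the corner, at the vertex, or at an interior point of the edge. Take a small ball around it in which $\Omega$ coincides with its tangent cone. Let $\zeta,\chi\ge0$ be smooth radial functions supported in this ball, with $\zeta=1$ near the origin and $\chi=1$ on the support of $\zeta$. For a corner or an edge, with $\Omega$ locally given by $0<\vartheta<\omega$, set
\[
S=r^\alpha\sin\alpha\vartheta,\qquad p=r^{-\alpha}\sin\alpha\vartheta,\qquad q=r^{-\alpha}\cos(\alpha\vartheta)\,e_3 .
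\]
For a vertex we have $\mu<\frac12$. With $\varrho=|x|$ and the $L^2$-normalised first spherical eigenfunction $\Phi$, set
\[
S=\varrho^\mu\Phi,\qquad p=\varrho^{-1-\mu}\Phi,\qquad q=\mu^{-1}x\times\nabla p .
\]
In both cases $S$ and $p$ are harmonic and vanish on the faces, and $p$ and $q$ are square integrable near the origin. Moreover $\curl q=\nabla p$. In the first case these are the Cauchy--Riemann equations. In the second, use $\curl(x\times\nabla p)=x\Delta p-2\nabla p-(x\cdot\nabla)\nabla p=\mu\nabla p$. We define $\ell\in X'$ by
\[
\ell(u)=\int_\Omega\big(p\dv(\zeta u)+q\cdot\curl(\zeta u)\big)\dd x .
\]

\noindent\textbf{Step 1.} The field $\chi\nabla S$ belongs to $X_0$, and
\[
\ell(\chi\nabla S)=\int_\Omega\nabla\zeta\cdot(p\nabla S+\nabla S\times q)\dd x .
\]
For a corner or an edge the bracket equals $\alpha r^{-1}e_r$. So the integral is $-\pi$ if $d=2$ and $-\pi\int\zeta(0,0,x_3)\dd x_3$ if $d=3$. For a vertex the radial component of the bracket is $\varrho^{-2}(\mu\Phi^2+\mu^{-1}|\nabla_{\mathbb S^2}\Phi|^2)$, and the integral is $-(2\mu+1)$. None of these numbers is zero.

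\medskip\noindent\textbf{Step 2.} Since $\Sigma$ has capacity zero, it suffices to prove \eqref{eq:coeff} for smooth fields that vanish near $\Sigma$. For those, integration by parts gives
\[
\ell(u)=\int_{\partial\Omega}\zeta\,q\cdot\gamma u\dd s .
\]
Write $a=\norm{\gamma u}_{L^2(\partial\Omega)}$ and $b=\norm u_{H^1}$. We may assume $a>0$.

At a corner or an edge we have $q=\pm r^{-\alpha}e_3$ on the two faces. On one face let $g(r)$ be the function $\zeta\,e_3\cdot\gamma u$, integrated over $x_3$ if $d=3$ and extended evenly to $r\in\R$. Then $\norm g_{L^2}\le Ca$, and the trace theorem gives $\norm g_{H^{1/2}}\le Cb$. Since $\frac12<\alpha<1$, splitting the frequencies at $|\xi|=R$ yields
\[
\Big|\int_\R g(r)|r|^{-\alpha}\dd r\Big|\le C\int_\R|\hat g(\xi)|\,|\xi|^{\alpha-1}\dd\xi\le C\big(aR^{\alpha-1/2}+bR^{\alpha-1}\big).
\]
The choice $R=(b/a)^2$ proves \eqref{eq:coeff}.

At a vertex let $\Gamma_R$ be the part of the boundary where $R/2<\varrho\le R$. All dihedral angles are less than $2\pi$, so Lemma \ref{lem:wedge} applies to $p$ with some $t>\frac12$. Thus $q\in L^2(\Gamma_R)$, and by homogeneity $\norm q_{L^2(\Gamma_R)}\le CR^{-\mu}$. The trace embedding $H^1(\Omega)\to L^4(\partial\Omega)$ gives $\norm{\gamma u}_{L^2(\Gamma_R)}\le CR^{1/2}b$. Summing over dyadic $R$ we obtain
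\[
|\ell(u)|\le C\sum_R\min\big\{aR^{-\mu},\,bR^{1/2-\mu}\big\}\le Ca^{1-2\mu}b^{2\mu},
\]
which is \eqref{eq:coeff} for $\alpha=\mu+\frac12$.
\end{proof}

Inserting \eqref{eq:gaffney} into \eqref{eq:coeff} and using the definition of $s$ gives the key estimate.

\begin{corollary}\label{cor:key}
With $\ell$ and $\alpha$ as above, every $u\in A_n$ satisfies
\[
|\ell(u)|\le Cn^{(\sigma+2L-2)(\alpha-s)}\left(n^\sigma\norm{\gamma u}^2_{L^2(\partial\Omega)}\right)^{1-\alpha}\norm u_X^{2\alpha-1}.
\]
\end{corollary}

\subsection{Recovery sequences for weak singularities}

We decompose a singular field into pieces that shrink geometrically towards $\Sigma$ and are elongated along the edges. Such decompositions are familiar from $hp$ finite elements, and \citet{MOPS} used them for networks of growing depth.

Let $r=\dist(\cdot,\Sigma)$. For $x\notin\Sigma$ we define a norm $|\cdot|_x$ on $\R^d$. If $d=2$, put $\varrho=1$ and $|y|_x=|y|/r(x)$. If $d=3$, let $\varrho$ be the distance to the set of vertices and put
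\[
|y|_x^2=\frac{|y|^2}{\varrho(x)^2}+\sum_{\text{edges }e}\frac{|P_ey|^2}{\dist(x,e)^2},
\]
where $P_e$ is the projection orthogonal to $e$. We only consider $x$ in a bounded set. All edges except a nearest one $e$ have distance at least $c\varrho(x)$ from $x$, so $|y|_x\simeq|y|/\varrho+|P_ey|/r$. In both dimensions the ellipsoid $E_x=\{y:|y|_x<1\}$ therefore has volume $\simeq r^2\varrho$, and its hyperplane sections have measure at most $Cr\varrho$. For small $c_0$ we also have the following properties.
\begin{enumerate}
\item[(a)] On $x+c_0E_x$ the functions $r$ and $\varrho$ and the norms are comparable to their values at $x$.
\item[(b)] The set $x+c_0E_x$ meets at most one face. If it meets one, then $\Omega$ coincides with a half space within this set.
\end{enumerate}
Indeed, where $r\ge c\varrho$ this set lies in a ball whose radius is a small multiple of $r(x)$. Elsewhere it lies in a region where $\Omega$ is a wedge, and it projects along the edge into a disc of radius $c_0r(x)$.

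\begin{definition}[Fields of order $t$]
Let $\frac12<t<1$. A field $u\in X_0$ has \emph{order $t$} if it is smooth on $\overline\Omega\setminus\Sigma$ and
\[
|D^ju(x)[y,\dots,y]|\le C_j\,\varrho(x)^{-1/2}r(x)^{t-1}|y|_x^j\quad\text{for all }j\ge0,\ x\in\Omega,\ y\in\R^d.
\]
\end{definition}

These fields form a vector space. It contains $X_0\cap C^\infty(\overline\Omega)^d$ and is stable under multiplication by functions in $C^\infty(\overline\Omega)$.

\begin{lemma}[Density]\label{lem:dense}
If $\frac12<t<\min\{1,\alpha(\Omega)\}$, then the fields of order $t$ are dense in $X_0$.
\end{lemma}
\begin{proof}
In Lemma \ref{lem:decomp} we approximate $z$ in $H^1$ and $\Delta\phi$ in $L^2$ by test functions. It remains to show that $\nabla\phi$ has order $t$ if $\phi\in H^1_0(\Omega)$ and $\Delta\phi\in C_c^\infty(\Omega)$. Such a $\phi$ is harmonic near $\partial\Omega$ and smooth on $\overline\Omega\setminus\Sigma$. For $d=2$ the claim is Lemma \ref{lem:wedge}.

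Let $d=3$. Near a vertex, separation of variables shows that the mean of $\phi^2$ over the sphere of radius $\varrho$ is $O(\varrho^{2\mu})$. The zero extension of $|\phi|$ is subharmonic there, so $|\phi|\le C\varrho^\mu$. Hence $|\phi|\le C\varrho^{t-1/2}$ in all of $\Omega$. We now apply Lemma \ref{lem:wedge} at the scale $c\varrho$ near the edges, and reflection and interior estimates where $r\ge c\varrho$. This gives
\[
|\partial_e^j\nabla^i\phi|\le C_{ij}\,\varrho^{-1/2-j}\,r^{t-i},
\]
where $\partial_e$ is the derivative along a nearest edge. These are the required bounds.
\end{proof}

\begin{proposition}[Recovery sequences]\label{prop:recovery}
Let $s<t<1$ and let $u$ be in the closure in $X$ of the fields of order $t$. Then there are $u_n\in A_n$ with
\[
\norm{u_n-u}_X\to0\qquad\text{and}\qquad n^\sigma\norm{\gamma u_n}_{L^2(\partial\Omega)}^2\to0 .
\]
\end{proposition}
\begin{proof}
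By a diagonal argument we may assume that $u$ has order $t$. Put $\eps=n^{-(\sigma+2L-2)}$, so that
\begin{equation}\label{eq:eps}
n^{1-L}=\eps^{1-s}\qquad\text{and}\qquad n^{\sigma/2}=\eps^{1/2-s}.
\end{equation}

\noindent\textbf{Step 1.} We first shift the singularities out of the domain. The construction below works with any fixed fraction of the width. By a finite smooth partition of unity we may thus assume that $u$ is supported in a ball $B$ with the following property. There is a unit vector $e$ such that, for small $\eps$ and $x\in\overline\Omega\cap3B$, the point $x+\eps e$ lies in $\Omega$ and has distance at least $c\eps$ from $\partial\Omega$. Let $u^\eps=u(\cdot+\eps e)$ in $\Omega\cap3B$ and $u^\eps=0$ in the rest of $\Omega$. Translations commute with $\curl$ and $\dv$ and are continuous in $L^2$, so $u^\eps\to u$ in $X$.

\medskip\noindent\textbf{Step 2.} Fix a small $c_0$ and a much smaller $c_1$. Property (a) says that the norms $|\cdot|_x$ form a slowly varying metric. Hence there are ellipsoids $x_i+c_1E_{x_i}$ of bounded overlap and a subordinate partition of unity $(\eta_i)$ off $\Sigma$ with $|D^j\eta_i(x)[y,\dots,y]|\le C_j|y|_x^j$ \citep[Section 1.4]{Hor}. Write $r_i=r(x_i)$ and $\varrho_i=\varrho(x_i)$. Let $I$ be the set of indices for which $\eta_iu$ does not vanish identically on $\Omega\cap\{r\ge c\eps\}$. For $i\in I$ we have $r_i\ge c'\eps$, and $x_i+c_0E_{x_i}\subset2B$ if $c_0$ is small. By bounded overlap,
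\[
|I|\le C\int_{2B\cap\{r\ge c''\eps\}}\frac{\mathrm dx}{r^2\varrho}\le C(\log n)^2 .
\]

\noindent\textbf{Step 3.} Let $i\in I$ and map $x_i+c_1E_{x_i}$ affinely onto the ball of radius $\frac12$ about the origin. Only the independent variable is transformed. In the new variable each derivative of $\eta_iu$ is bounded by $C\varrho_i^{-1/2}r_i^{t-1}$. If $x_i+c_0E_{x_i}$ meets a face, then by (b) we can extend $\eta_iu$ across its plane to a smooth field that is supported in the unit ball and obeys the same bounds. Its components tangential to the face vanish on this plane.

We apply Theorem \ref{thm:approx} to each component, using the hyperplane condition for the tangential ones, and transform back. Since $c_1$ is much smaller than $c_0$, we obtain a realisation $v_i$ of width at most $CN$ that is supported in $x_i+c_0E_{x_i}$. With $m_i=\varrho_i^{-1/2}r_i^{t-2}$ it satisfies
\[
\gamma v_i=0,\qquad\norm{\nabla v_i}_{L^\infty(\R^d)}\le Cm_i,\qquad\norm{\eta_iu-v_i}_{W^{1,\infty}(\Omega)}\le Cm_iN^{1-L}.
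\]
For large $n$ we take $N=cn/(\log n)^2$ with $c$ small. Then $u_n=\sum_{i\in I}v_i(\cdot+\eps e)$ belongs to $A_n$.

\medskip\noindent\textbf{Step 4.} The field $u^\eps$ only involves values of $u$ on $\{r\ge c\eps\}$, where $u=\sum_{i\in I}\eta_iu$. The $i$-th ellipsoid has volume at most $Cr_i^2\varrho_i$, and so
\[
\norm{u_n-u^\eps}_{H^1(\Omega)}\le CN^{1-L}\sum_{i\in I}r_i^{t-1}\le C(\log n)^{2L}\,n^{1-L}\eps^{t-1}.
\]
On the boundary, $\gamma u_n=\sum_i\nu\times(v_i(\cdot+\eps e)-v_i)$. The $i$-th term is bounded by $C\eps m_i$ and is supported in a part of $\partial\Omega$ of measure at most $Cr_i\varrho_i$. Hence
\[
n^{\sigma/2}\norm{\gamma u_n}_{L^2(\partial\Omega)}\le Cn^{\sigma/2}\eps\sum_{i\in I}r_i^{t-3/2}\le C(\log n)^2\,n^{\sigma/2}\eps^{t-1/2}.
\]
By \eqref{eq:eps} both right hand sides are at most $C(\log n)^{2L}\eps^{t-s}$, which tends to zero.
\end{proof}

\subsection{The limit of the method}

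\begin{theorem}[Sharp convergence criterion]\label{thm:main}
Let $d\in\{2,3\}$.
\begin{enumerate}
\item If $\alpha(\Omega)>s$, then $(F_n)$ $\Gamma$-converges to $F$, and every sequence of quasi-minimisers converges to $u_f$ strongly in $X$.
\item If $\alpha(\Omega)\le s$, then $(F_n)$ does not $\Gamma$-converge to $F$. Moreover, for all $f$ outside a closed hyperplane of $L^2(\Omega)^d$, no subsequence of any sequence of quasi-minimisers converges to $u_f$, even weakly in $L^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u_n\rightharpoonup u$ and let $F_n(u_n)$ be bounded above along a subsequence. Along it $\gamma u_n\to0$ in $L^2(\partial\Omega)$, so $u\in X_0$. The liminf inequality now follows from the weak lower semicontinuity of the norm. It also shows that the constant sequence is a recovery sequence for $u\notin X_0$.

If $\alpha(\Omega)>s$, choose $t$ with $s<t<\min\{1,\alpha(\Omega)\}$. Lemma \ref{lem:dense} and Proposition \ref{prop:recovery} give recovery sequences on all of $X_0$. So quasi-minimisers satisfy $u_n\rightharpoonup u_f$ and $F_n(u_n)\to F(u_f)$. This implies $\limsup\norm{u_n}_X\le\norm{u_f}_X$, and the convergence is strong.

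Now let $\alpha(\Omega)\le s$, and let $\ell$ be the functional of Proposition \ref{prop:coeff} for this exponent. By Corollary \ref{cor:key} we have, along any subsequence,
\begin{equation}\label{eq:obstruction}
u_n\in A_n,\quad u_n\rightharpoonup u,\quad n^\sigma\norm{\gamma u_n}^2_{L^2(\partial\Omega)}\to0\qquad\Longrightarrow\qquad\ell(u)=0 .
\end{equation}
By lower semicontinuity of the norm, the penalty tends to zero along any recovery sequence for $u\in X_0$. So a field $u\in X_0$ with $\ell(u)\ne0$ has no recovery sequence.

Finally, let $(u_n)$ be quasi-minimisers and put $Q_n=\norm{u_n}_X^2+2n^\sigma\norm{\gamma u_n}^2_{L^2(\partial\Omega)}$. Comparison with $0\in A_n$ shows that $Q_n$ is bounded. All real multiples of $u_n$ lie in $A_n$, and comparison with the best of them gives
\[
\big(Q_n-(f,u_n)_{L^2}\big)^2\le2\delta_nQ_n\to0 .
\]
Suppose that a subsequence converges to $u_f$ weakly in $L^2$, and hence weakly in $X$. Along it $Q_n\to(f,u_f)_{L^2}=\norm{u_f}_X^2$. So the penalty tends to zero, and \eqref{eq:obstruction} gives $\ell(u_f)=0$. The fields $u_f$ are dense in $X_0$, because a field in $X_0$ that is $X$-orthogonal to all of them is $L^2$-orthogonal to every $f$. Thus $f\mapsto\ell(u_f)$ is a non-zero continuous linear functional, and its kernel is the hyperplane in the statement.
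\end{proof}

The failure also occurs for divergence free right hand sides. To see this, take $u\in X_0$ with $\ell(u)\ne0$. Subtract a smooth field in $X_0$ with the same total flux, and then a field in $H^1_0(\Omega)^d$ with the remaining divergence. By \eqref{eq:coeff} this does not change $\ell(u)$. Hence $\ell$ is non-zero on the divergence free part of $X_0$, and the last argument of the proof applies within that subspace.

In the plane we can say which problem the method solves instead.

\begin{theorem}[$\Gamma$-limit on polygons]\label{thm:limit}
Let $d=2$ and assume that no interior angle equals $\pi/s$. Then $Y=X_0\cap H^s(\Omega)^2$ is a closed subspace of $X_0$ whose codimension is the number of angles larger than $\pi/s$. The sequence $(F_n)$ $\Gamma$-converges to the functional that equals $F$ on $Y$ and $\infty$ elsewhere. Every sequence of quasi-minimisers converges strongly in $X$ to the $X$-orthogonal projection of $u_f$ onto $Y$.
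\end{theorem}
\begin{proof}
Number the re-entrant corners. Let $\alpha_j$, $\ell_j$ and $w_j=\chi_j\nabla S_j$ be as in the proof of Proposition \ref{prop:coeff}, with disjointly supported cutoffs. A function $\phi\in H^1_0(\Omega)$ with $\Delta\phi\in L^2(\Omega)$ is the sum of an $H^2$ function and a linear combination of the $\chi_jS_j$ \citep[Chapter 4]{Gri}. By Lemma \ref{lem:decomp}, every $u\in X_0$ therefore has the form
\[
u=z+\sum_jc_jw_j\qquad\text{with }z\in X_0\cap H^1(\Omega)^2 .
\]
Since $\ell_j(z)=0$ by \eqref{eq:coeff}, we have $\ell_j(u)=-\pi c_j$. Near its corner $w_j$ is homogeneous of degree $\alpha_j-1$, so it lies in $H^s$ exactly if $\alpha_j>s$. Hence
\[
Y=\{u\in X_0:\ \ell_j(u)=0\text{ whenever }\alpha_j<s\},
\]
which proves the first claim. For $\alpha_j<s$ the power of $n$ in Corollary \ref{cor:key} is negative. So weak limits of sequences of bounded energy lie in $Y$, and the liminf inequality follows.

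For the recovery sequences choose $t\in(s,1)$ below all $\alpha_j$ that exceed $s$. The corresponding $w_j$ have order $t$. By Proposition \ref{prop:recovery} it remains to approximate $z$ by smooth fields in $X_0$. We first replace $z$ by $z\min\{1,K/|z|\}$ with $K$ large, and then cut it off near the corners, which have capacity zero. Both steps preserve the boundary condition and cause an arbitrarily small error in $H^1$. After a partition of unity each piece meets at most one side. There the tangential component has zero trace and the normal component is unconstrained, so both can be approximated by smooth functions of the same kind.

The minimiser of $F$ on $Y$ is the projection of $u_f$, and strong convergence follows as in Theorem \ref{thm:main}.
\end{proof}

\subsubsection*{Notches and spikes: Three examples}

With the penalty $n$, the critical angle at depth $L$ is $2\pi-\pi/L$. For the scheme of \citet{MZ19} we have $L=3$ and $s=\frac35$. It therefore fails as soon as a notch of opening at most $60^\circ$ is cut into the domain.

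On the L-shaped domain $\alpha(\Omega)=\frac23$, and the method converges for all $f$ if and only if $\sigma<L-1$. At depth $3$ the penalty $n$ works and the penalty $n^2$ does not.

In three dimensions the scheme of \citet{MZ19} converges for all $f$ if and only if all dihedral angles are below $300^\circ$ and $\mu>\frac1{10}$ at every vertex. The second condition does not follow from the first. Let a spike in the shape of a regular square pyramid protrude from the wall of a box into its interior. All dihedral angles are below $270^\circ$, but at the tip $\mu\to0$ as the spike becomes thin, because a point has capacity zero on the sphere.

\section{Conclusions and open questions}

Without the hypothesis (H1), the depth and the growth of the penalty decide which boundary value problem the deep Ritz method solves. For the Maxwell energy they enter only through the number $s$, and no fixed depth and power penalty work on all polygons. Our results have two limitations.
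\begin{enumerate}
\item They concern quasi-minimisers of the exact objective. Quadrature and training are not analysed, and the recovery sequences use weights that grow with $n$.
\item When convergence fails, the $\Gamma$-limit is identified only for polygons without a critical angle.
\end{enumerate}
The following questions remain open.
\begin{enumerate}
\item At an angle of exactly $\pi/s$, does the limit energy contain an additional term that is quadratic in the singular coefficient?
\item Does the description of the $\Gamma$-limit by $H^s$ extend to polyhedra?
\item What is the threshold for shallow networks? The second part of Theorem \ref{thm:main} holds for $L=2$ with the same proof, but Theorem \ref{thm:approx} uses two hidden layers.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem[Birman and Solomyak(1987)]{BS} Birman, M.~Sh. and Solomyak, M.~Z. (1987). $L_2$-theory of the Maxwell operator in arbitrary domains. \emph{Russian Math. Surveys}, 42(6).

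\bibitem[Costabel(1991)]{C91} Costabel, M. (1991). A coercive bilinear form for Maxwell's equations. \emph{J. Math. Anal. Appl.}, 157.

\bibitem[Costabel and Dauge(1998)]{CD98} Costabel, M. and Dauge, M. (1998). Un r\'esultat de densit\'e pour les \'equations de Maxwell r\'egularis\'ees dans un domaine lipschitzien. \emph{C. R. Acad. Sci. Paris S\'er. I}, 327.

\bibitem[Costabel and Dauge(2000)]{CD00} Costabel, M. and Dauge, M. (2000). Singularities of electromagnetic fields in polyhedral domains. \emph{Arch. Ration. Mech. Anal.}, 151.

\bibitem[Costabel et~al.(2000)]{CDM} Costabel, M., Dauge, M., and Martin, D. (2000). Numerical investigation of a boundary penalization method for Maxwell equations. In \emph{Proceedings of ENUMATH 99}.

\bibitem[Dal~Maso(1993)]{DM} Dal Maso, G. (1993). \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser.

\bibitem[Dondl et~al.(2021)]{DMZ} Dondl, P., M\"uller, J., and Zeinhofer, M. (2021). Uniform convergence guarantees for the deep Ritz method for nonlinear problems. arXiv:2111.05637.

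\bibitem[E and Yu(2018)]{EY} E, W. and Yu, B. (2018). The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. \emph{Commun. Math. Stat.}, 6.

\bibitem[Grisvard(1985)]{Gri} Grisvard, P. (1985). \emph{Elliptic Problems in Nonsmooth Domains}. Pitman.

\bibitem[G\"uhring et~al.(2020)]{GKP} G\"uhring, I., Kutyniok, G., and Petersen, P. (2020). Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. \emph{Anal. Appl.}, 18.

\bibitem[H\"ormander(1983)]{Hor} H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.

\bibitem[Longo et~al.(2022)]{Longo} Longo, M., Opschoor, J.~A.~A., Disch, N., Schwab, C., and Zech, J. (2022). De Rham compatible deep neural network FEM. arXiv:2201.05395.

\bibitem[Lu et~al.(2021)]{LSYZ} Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53.

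\bibitem[Marcati et~al.(2023)]{MOPS} Marcati, C., Opschoor, J.~A.~A., Petersen, P.~C., and Schwab, C. (2023). Exponential ReLU neural network approximation rates for point and edge singularities. \emph{Found. Comput. Math.}, 23.

\bibitem[Maz'ya and Rossmann(2010)]{MR} Maz'ya, V. and Rossmann, J. (2010). \emph{Elliptic Equations in Polyhedral Domains}. American Mathematical Society.

\bibitem[M\"uller and Zeinhofer(2019)]{MZ19} M\"uller, J. and Zeinhofer, M. (2019). Deep Ritz revisited. arXiv:1912.03937.

\bibitem[M\"uller and Zeinhofer(2021)]{MZ21} M\"uller, J. and Zeinhofer, M. (2021). Error estimates for the deep Ritz method with boundary penalty. arXiv:2103.01007.

\bibitem[Pasciak and Zhao(2002)]{PZ} Pasciak, J.~E. and Zhao, J. (2002). Overlapping Schwarz methods in $H(\mathrm{curl})$ on polyhedral domains. \emph{J. Numer. Math.}, 10.

\bibitem[Safran and Shamir(2017)]{SS} Safran, I. and Shamir, O. (2017). Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{ICML}.

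\bibitem[Telgarsky(2016)]{Tel} Telgarsky, M. (2016). Benefits of depth in neural networks. In \emph{COLT}.

\bibitem[Yarotsky(2017)]{Yar} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.
\end{thebibliography}

\appendix
\section*{Appendix}

We prove Theorem \ref{thm:approx}, starting with a version without conditions on the support. The idea of gaining accuracy by composition with sawtooth functions is due to \citet{Tel} and \citet{Yar}. See \citet{GKP} for Sobolev norms and \citet{LSYZ} for wide layers. We give a proof because we cannot afford to lose a single layer.

\begin{lemma}\label{lem:smooth}
Let $k,m\in\mathbb N$ and let $Q\subset\R^m$ be a compact box. There are $C$ and $J$ such that for every smooth $g$ and every $N\ge1$ there is a realisation $v$ with $k$ hidden layers and width at most $CN$ such that
\[
\norm{g-v}_{W^{1,\infty}(Q)}\le CN^{-k}\norm g_{C^J(Q)} .
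\]
\end{lemma}
\begin{proof}
We use induction on $k$, for all $m$ and $Q$ at once. Let $\norm g_{C^J}\le1$. Extend $g$ to a periodic function with comparable norm and order its Fourier series by frequency. This gives $g(x)=\sum_{i\ge1}g_i(e_i\cdot x)$ with unit vectors $e_i$. For any prescribed $j$ we have $\norm{g_i}_{C^j(\R)}\le Ci^{-j}$ once $J$ is large enough. We fix $j$ large in terms of $k$ and $m$.

For $i\le\sqrt N$ put $h_i=i^2/N$, and let $\bar g_i$ be the piecewise linear interpolant of $g_i$ on $h_i\mathbb Z$. The terms with $i>\sqrt N$ sum to $O(N^{-k-1})$ in $C^1$. On $Q$ the function $\sum_{i\le\sqrt N}\bar g_i(e_i\cdot x)$ agrees with a realisation $G$ with one hidden layer of width $\sum_iC/h_i\le CN$, and
\begin{equation}\label{eq:coarse}
\norm{g-G}_{L^\infty(Q)}\le CN^{-2},\qquad\norm{\nabla(g-G)}_{L^\infty(Q)}\le CN^{-1}.
\end{equation}
This settles the case $k=1$.

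Let $k\ge2$. For $a\in\mathbb Z/3\mathbb Z$ let $\Lambda_a\colon\R\to[0,1]$ interpolate linearly between the value one at the integers congruent to $a$ and the value zero at the other integers. Newton's formula for the interpolation error reads $g_i(y)-\bar g_i(y)=h_i^2P_i(y,\Lambda(y/h_i))$, where
\[
P_i(y,z)=-\sum_{a\in\mathbb Z/3\mathbb Z}z_az_{a+1}\;g_i[\,y-h_iz_{a+1},\;y,\;y+h_iz_a\,]
\]
and the bracket is the second divided difference. It is an average of $g_i''/2$, so $\norm{P_i}_{C^{j-2}}\le Ci^{-j}$ on bounded sets. With $Z_i(x)=(e_i\cdot x,\Lambda(e_i\cdot x/h_i))$ we obtain
\begin{equation}\label{eq:expansion}
g=G+\sum_{i\le\sqrt N}h_i^2\,P_i\circ Z_i+O(N^{-k})\quad\text{in }W^{1,\infty}(Q).
\end{equation}
On $Q$ the map $Z_i$ is realised by one hidden layer of width $C/h_i$. It has Lipschitz constant at most $C/h_i$ and takes values in a fixed box. By induction we replace $P_i$ by a realisation with $k-1$ hidden layers and width $C/h_i$. The total width is at most $CN$, and the additional error is at most $C\sum_ih_i^2\,h_i^{-1}\,h_i^{k-1}\,i^{-j}\le CN^{-k}$.
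\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $k=L-1\ge2$ and $\norm g_{C^J}\le1$. We may assume that $N$ is large, since otherwise $v=0$ will do. Fix a smooth $\zeta\ge0$ that equals one on $[-1,1]^m$ and is supported in $[-2,2]^m$. Writing $g=(g+\zeta)-\zeta$, we may assume in Steps 1 to 3 that $g$ is non-negative and supported in $[-2,2]^m$. We construct $v$ with support in $Q=[-3,3]^m$.

\medskip\noindent\textbf{Step 1.} Suppose that a smooth function on a box vanishes whenever one of certain coordinates is zero, and that zero lies in the range of each of these coordinates. We call them \emph{gates}. Let $\pi_a$ be the operator that sets the gate $a$ to zero. If $V$ is the approximation from Lemma \ref{lem:smooth}, then $\prod_a(1-\pi_a)V$ has the same depth and, up to constant factors, the same width and error. It vanishes at every point of the whole space at which some gate is zero.

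\medskip\noindent\textbf{Step 2.} For $a=1,\dots,m$ let $y_a(x)=\min\{1,(3-|x_a|)_+\}$, and put $\tau=\sum_a(1-y_a)$. Each $y_a$ is a piecewise linear function of one variable, so these functions are realised by one hidden layer of bounded width. We have $\tau=0$ exactly on $[-2,2]^m$. Outside $Q$ some $y_a$ is zero and $\tau\ge1$.

Choose a smooth $\psi$ with $\psi=0$ on $(-\infty,-\frac12]$ and $\psi=1$ on $[-\frac14,\infty)$. Then $g=\psi(-\tau)g$, and we multiply \eqref{eq:expansion} by $\psi(-\tau)$. The terms $\psi(-\tau)P_i(Z_i)$ are smooth functions of $(y,Z_i)$ with gates $y_a\in[0,1]$. We approximate them as in Lemma \ref{lem:smooth}, and by Step 1 we can make the approximations vanish outside $Q$.

\medskip\noindent\textbf{Step 3.} It remains to treat $\psi(-\tau)G$. We put $w=NG$ and approximate $\psi(-\tau)w$ with error $CN^{1-k}$. By \eqref{eq:coarse} and $g\ge0$ we have $w\ge-\frac14$ on $Q$. On the shell $Q\cap\{\tau>0\}$ we also have $|w|\le\frac14$ and $|\nabla w|\le C$. Let $\Psi$ be a primitive of $\psi$ and define $R$ by
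\begin{equation}\label{eq:split}
\psi(-\tau)w=\big[\Psi(w-\tau)-\Psi(-\tau)\big]+R(\tau,w).
\end{equation}
Then $R(0,w)=0$ for $w\ge-\frac14$, and $R(\tau,w)=0$ for $\tau\ge\frac34$ and $w\le\frac14$. Hence on $Q$ the last term of \eqref{eq:split} equals $R(\tau,w)\prod_a\psi(y_a-\frac12)$. We regard this as a function of the independent variables
\[
(y,\tau,w)\in[0,1]^m\times[0,m]\times[-\tfrac14,\tfrac14]
\]
with gates $y_1,\dots,y_m,\tau$, and approximate it with $k-1$ hidden layers by Step 1. As a function of $x$, the result vanishes where $\tau=0$ and outside $Q$. On the shell its error is at most $CN^{1-k}$ in $W^{1,\infty}$.

For the bracket in \eqref{eq:split}, let $V$ approximate $\Psi$ on $[-\frac12,-\frac14]$ with $k-1$ hidden layers. Let $\kappa$ be the projection of $\R$ onto this interval, and put $\widetilde\Psi(t)=V(\kappa(t))+(t+\frac14)_+$. Each neuron of the first layer of $V$, composed with $\kappa$, is a function of one variable with at most three kinks. So $\widetilde\Psi$ is still realised by $k-1$ hidden layers of width $CN$. It is constant on $(-\infty,-\frac12]$, has slope one on $[-\frac14,\infty)$, and differs from $\Psi$ by at most $CN^{1-k}$ in $W^{1,\infty}(\R)$. Let $K$ be the Lipschitz constant of $w$ on $\R^m$ and consider
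\[
\widetilde\Psi\Big(w-\tau-K\sum_a(|x_a|-3)_+\Big)-\widetilde\Psi(-\tau).
\]
This is a realisation with $k$ hidden layers. Where $\tau=0$ it equals $w$, as does the bracket. On the shell it differs from the bracket by at most $CN^{1-k}$ in $W^{1,\infty}$. Outside $Q$ both arguments are at most $-\frac12$, so it vanishes. Adding the two approximations and dividing by $N$ completes the proof of the first claim.

\medskip\noindent\textbf{Step 4.} Let $g$ be as in the theorem and let it vanish on a hyperplane $H$ with orthogonal projection $\Pi$. After scaling, the first claim in dimension $2m$ gives an approximation $V$ of $(x,x')\mapsto g(x)\zeta(x')$ that is supported in $[-6,6]^{2m}$. Then
\[
v(x)=V(x,x)-V(\Pi x,x)
\]
is supported in $[-6,6]^m$ and vanishes on $H$. Lipschitz bounds pass to affine subspaces, so $v$ approximates $g(x)\zeta(x)-g(\Pi x)\zeta(x)=g(x)$ with the required error.
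\end{proof}

\end{document}
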